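# Delay Spread Limits the Speed of Time-Invariant Broadcast Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a multi-agent system can reach consensus when its communication delays are known only to lie in an interval $[d,D]$. The agents are anonymous. Each applies a linear time-invariant filter, of any finite order and message dimension, to the average of its neighbors' delayed broadcasts. Over undirected graphs with normalized spectral gap at least $\lambda\le 1/2$ and constant delays, the best worst-case time constant is shown to be of order
$$\frac{D-d}{\lambda}+\frac{D+1}{\sqrt\lambda}.$$
For fixed $d<D$ it equals $(1+o(1))(D-d)/\lambda$ as $\lambda\to0$. Thus a known uniform delay is compatible with square-root acceleration, whereas one step of delay uncertainty rules it out in this class, whatever the memory. The lower bound follows from a winding-number argument on two-community networks. The upper bound is attained by an explicit protocol with scalar messages, which also tolerates time-varying delays. Its consensus value under constant delays is derived in closed form.

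## I. Introduction

Distributed optimization and rendezvous in multi-agent systems (MASs) rely on agents agreeing quickly over links that deliver information late. Naderi, Blondin, and Roy [1] studied a first-order consensus rule in which neighbors' states are delayed and an agent's own state is not. They obtained step-size conditions and the consensus value for uniform and nonuniform delays. In their simulations the settling time is smallest at an intermediate step size, so tuning that rule yields only a limited gain. This paper asks whether the limit belongs to the rule or to the delays, and whether uniform and nonuniform delays impose the same limit.

Without delays, the role of memory is well understood. Olshevsky and Tsitsiklis [2] proved that smooth averaging rules with one state variable need order $n^2$ steps on a line of $n$ agents, and asked what memory could gain. One extra variable reduces the time constant from order $1/\lambda$ to order $1/\sqrt\lambda$, where $\lambda$ is the spectral gap [3], [4]. The closest earlier result is due to Yi, Chai, and Zhang [5]. They used gain-margin optimization to show that, in a delay-free family of rules with local memory, one memory tap gives the best worst-case rate.

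With delays, rate estimates for unaccelerated rules appear in [6]–[8]. Deliberately delayed feedback is used to speed up consensus in [9], and momentum for delayed first-order optimization is studied in [10]. Acceleration can fail when the graph varies with time [11]. For a single unstable plant, time-invariant control has a limited delay margin [12]. These works do not determine the best consensus rate achievable on fixed networks with uncertain delays.

This paper determines that rate, up to absolute constants, for anonymous linear time-invariant agents that observe the average of their neighbors' messages. The main contribution is a lower bound. If the delays range over an interval of length $\delta\ge1$, every such protocol has worst-case convergence factor at least $(1-\lambda)^{1/\delta}$. No bound is placed on memory, message dimension, gains, or overshoot, and the limit need not be the average. The bound extends to smooth nonlinear protocols near an equilibrium and to periodic protocols without a common clock phase.

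A second contribution is a protocol whose time constant matches this bound, including its leading constant, as $\lambda\to0$. The rule of [1] pays the price $1/\lambda$ for every step of delay. The new protocol pays it only for the uncertain steps.

Section II formulates the problem. Section III proves the results, first for uniform and then for nonuniform delays. Section IV gives examples and discusses the assumptions, and Section V concludes.

## II. Preliminaries and Problem Description

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected, simple, undirected graph on $n\ge2$ agents, with adjacency matrix $H$, degree matrix $\Delta$, maximum degree $\Delta_{\max}$, and neighbor sets $\mathcal N_i$. The matrix $P=\Delta^{-1}H$ has eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_n\ge-1$. The *gap* of $\mathcal G$ is $1-\mu_2$.

Fix $0<\lambda\le1/2$ and integers $0\le d\le D$, and set
$$\delta=D-d,\qquad N=D+1.$$
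The class $\mathcal C$ consists of all graphs with gap at least $\lambda$, equipped with constant integer delays $\tau_{ij}=\tau_{ji}\in[d,D]$. Agent $i$ holds an input $x_i\in\mathbb R$. Vector data, such as the priority vectors of [1], are treated componentwise. The rule of [1] is
$$w^i(k+1)=w^i(k)+c\sum_{j\in\mathcal N_i}\big(w^j(k-\tau_{ij})-w^i(k)\big).\tag{1}$$

A *protocol* is any system
$$\xi^i(k+1)=A\xi^i(k)+B\sum_jP_{ij}\,\xi^j(k-\tau_{ij}),\qquad w^i(k)=C\xi^i(k),\tag{2}$$
with a state of arbitrary finite dimension and a scalar output. It is initialized by $\xi^i(0)=x_i\xi_0$ and $\xi^i(k)=x_i\xi_-$ for $k<0$. The choice $\xi_-=0$ describes initially empty links, and $\xi_-=\xi_0$ is the convention of [1].

The coefficients $A,B,C,\xi_0,\xi_-$ may depend on $\lambda,d,D$ and on the ratio $\deg(i)/\Delta_{\max}$. They are therefore the same on all regular graphs. The class contains (1) with $c$ proportional to $1/\Delta_{\max}$, as well as momentum, multi-tap, and proportional-integral rules and rules with artificial self-delays.

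A protocol *reaches consensus with factor* $\rho\in(0,1)$ on a network if, for every input $x$, there is a number $\alpha(x)$ such that
$$w(k)=\alpha(x)\mathbf 1+O(\rho^k),$$
and $\alpha(\mathbf 1)\neq0$. The implied constant may depend on the network and the protocol. The protocol is then said to have *time constant* $T=1/\ln(1/\rho)$.

The objective is to find $T^*$, the infimum of the time constants that a single protocol can guarantee on all networks in $\mathcal C$.

## III. Main Results

**Theorem 1.** *For $0<\lambda\le1/2$ and $0\le d\le D$, the optimal time constant of protocols of the form (2) satisfies*
$$\max\left\{\frac{\delta}{\ln\frac1{1-\lambda}},\ \frac{N}{2\sqrt\lambda}\right\}\le T^*\le\frac\delta\lambda+\frac{32N}{\sqrt\lambda}.\tag{3}$$
*In particular, $T^*$ is within absolute constant factors of $\delta/\lambda+N/\sqrt\lambda$, and $\lambda T^*\to\delta$ as $\lambda\to0$ with $d,D$ fixed.*

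The two lower bounds are Theorems 2 and 4, and the upper bound is Lemma 4. The lower bounds use only regular graphs and rest on three preliminary lemmas.

Define $P(z)=[P_{ij}z^{-\tau_{ij}}]$ and the transfer matrix $\Phi$ by
$$\Phi(z)x=(1-z^{-1})\sum_{k\ge0}w(k)z^{-k}.$$
Consensus with factor $\rho$ implies that $\Phi$ extends holomorphically to $|z|>\rho$, with $\Phi(1)x=\alpha(x)\mathbf 1$.

**Lemma 1.** *For each protocol there are polynomials $p,p_0,p_1\in\mathbb C[\zeta,z]$ without a common factor, with $p$ monic in $z$, such that*
$$p(P(z),z)\,\Phi(z)=p_0(P(z),z)+p_1(P(z),z)\,P,\qquad |z|>\rho,\tag{4}$$
*on every regular network on which it reaches consensus with factor $\rho$. If $\xi_-=0$, then $p_1=0$.*

*Proof.* For large $|z|$, the transform $\Xi$ of the stacked state satisfies
$$\big[I\otimes(zI-A)-P(z)\otimes B\big]\Xi=z\,x\otimes\xi_0+\frac{P-P(z)}{1-z^{-1}}\,x\otimes B\xi_-.$$
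Let $f_y(\zeta,z)=C(zI-A-\zeta B)^{-1}y$. Expanding the inverse in powers of $P(z)$ gives
$$\Phi(z)=(z-1)f_{\xi_0}(P(z),z)+f_{B\xi_-}(P(z),z)\,(P-P(z)).$$
Write $(z-1)f_{\xi_0}-\zeta f_{B\xi_-}=p_0/p$ and $f_{B\xi_-}=p_1/p$ with least common denominator $p$. Since $p$ divides $\det(zI-A-\zeta B)$, it can be taken monic in $z$. This proves (4) for large $|z|$, and analytic continuation gives the rest. ∎

Under a uniform delay $\tau$, an input with $Px=\mu x$ produces outputs proportional to $x$. Then $\Phi(z)x=\varphi_\mu(z)x$, where
$$p(\mu z^{-\tau},z)\,\varphi_\mu(z)=p_0(\mu z^{-\tau},z)+\mu\,p_1(\mu z^{-\tau},z).\tag{5}$$
Consensus forces $\varphi_\mu(1)=0$ for $\mu\ne1$, while $\varphi_1(1)\ne0$.

**Lemma 2.** *Suppose that a protocol reaches consensus under the uniform delay $d$ on a family of regular graphs in which infinitely many eigenvalues occur. Then $p$ has an irreducible factor $q$ that involves $\zeta$ and satisfies $q(1,1)=0$.*

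*Proof.* Write $p=\hat p(z)\tilde p(\zeta,z)$, where $\tilde p$ collects the irreducible factors involving $\zeta$, and suppose that $\tilde p(1,1)\ne0$. Solve (5) for $\varphi_\mu$ and expand in a Laurent series at $z=1$. Whenever $\tilde p(\mu,1)\neq0$, the constant coefficient is a fixed polynomial in $\mu$ divided by a fixed power of $\tilde p(\mu,1)$. This rational function vanishes at infinitely many $\mu$, so it also vanishes at $\mu=1$. That contradicts $\varphi_1(1)\ne0$. ∎

The factor $q$ is taken monic in $z$, of degree $\nu$ in $z$. Two of its properties are used below. First, $q(\cdot,z_0)$ is not the zero polynomial for any $z_0$, since otherwise $z-z_0$ would divide $q$. Second, if $M(z)$ is a scalar or matrix polynomial in $z^{-1}$, then $z^{-\nu}q(M(z),z)\to I$ as $z\to\infty$. Hence $\det q(M(z),z)$ is never identically zero. By Hurwitz's theorem, its having no zeros in a domain is preserved under limits of the coefficients of $M$.

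**Lemma 3.** *Let $a,b\in(0,1)$ be rational, with $a+b\le3/5$ or $a=b$. There is a connected regular graph with $\mathcal V=\mathcal V_1\sqcup\mathcal V_2$ in which each agent of $\mathcal V_1$ has a fraction $a$ of its neighbors in $\mathcal V_2$, and each agent of $\mathcal V_2$ has a fraction $b$ in $\mathcal V_1$. Its matrix $P$ has the eigenvalue $1-a-b$, and its gap is at least $\min\{a+b,1/2\}$.*

*Proof.* See Appendix I. ∎

### A. Uniform delays

The first result adapts the classical Chebyshev argument to a known delay.

**Theorem 2.** *If a protocol has time constant $T$ on all regular graphs with gap at least $\lambda$ under the uniform delay $D$, then $T\ge N/(2\sqrt\lambda)$.*

*Proof.* For an input with $Px=\mu x$, the output is $\pi_k(\mu)x$, where $\pi_k(\mu)=C\xi(k)$ and
$$\xi(k+1)=A\xi(k)+\mu B\xi(k+1-N).$$
By induction, $\pi_k$ is a polynomial of degree at most $\lceil k/N\rceil$. The generating function $\sum_k\pi_k(\mu)z^{-k}$ is rational in $(\mu,z)$. In lowest terms, its denominator divides $\det(z^NI-z^DA-\mu B)$, is monic in $z$, and shares only finitely many zeros with the numerator.

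By Lemma 3 with $a=b$, one has $\pi_k(\mu)=O(\rho^k)$ for a dense set of $\mu\in[-1,1-\lambda]$. For all but finitely many of these, the denominator has all its roots in $|z|\le\rho$. By continuity of roots, the same holds for every $\mu$ in the interval. Cauchy's estimate then gives $\pi_k(\mu)=O(r^k)$ uniformly on the interval, for each $r>\rho$.

Since $(2+\lambda)/(2-\lambda)\le\cosh(2\sqrt\lambda)$, the extremal property of Chebyshev polynomials yields
$$|\pi_k(1)|=O\big(r^ke^{2\sqrt\lambda\,k/N}\big).$$
As $\pi_k(1)\to\alpha(\mathbf 1)\ne0$, it follows that $\ln(1/r)\le2\sqrt\lambda/N$. Letting $r\downarrow\rho$ completes the proof. ∎

If the uniform delay is unknown, acceleration is already lost on graphs of any fixed degree $\kappa\ge3$. The proof uses an analytic disc, as in proofs of the edge-of-the-wedge theorem [13].

**Theorem 3.** *Let $\kappa\ge3$ and $\lambda\le1/200$. Suppose that a protocol, possibly designed for degree $\kappa$, has time constant $T$ on all $\kappa$-regular graphs with gap at least $\lambda$, under every uniform delay in $[d,D]$. Then $T\ge(\delta-1)/(12\lambda)$. If $\xi_-=0$, then $T\ge\delta/(12\lambda)$.*

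*Proof.* Alon and Wei [14] proved that every point of $[2\sqrt{\kappa-1},\kappa]$ is a limit of second largest adjacency eigenvalues of $\kappa$-regular graphs. The eigenvalues of $P$ occurring in the family are therefore dense in $[0.95,1-\lambda]$. Let $q$ be as in Lemma 2.

Call a delay $\tau$ *good* if $q$ does not divide $p_0+\zeta z^\tau p_1$. If two delays were not good, subtraction would show that $q$ divides $p_1$, and hence $p_0$, which is impossible. If $\xi_-=0$, all delays are good. It thus suffices to prove $T\ge(\tau'-\tau)/(12\lambda)$ for good delays $\tau<\tau'$.

For good $\tau$, the polynomials $q$ and $p_0+\zeta z^\tau p_1$ have finitely many common zeros. By (5), for all but finitely many of the occurring eigenvalues $\mu$,
$$q(\mu z^{-\tau},z)\ne0\quad\text{for }|z|>\rho.\tag{6}$$
Hurwitz's theorem extends (6) to all $\mu\in[0.95,1-\lambda]$.

Put $R=6\lambda$ and $J=[(3-2\sqrt2)R,\,R]$, so that $e^{-t}\in[0.95,1-\lambda]$ for $t\in J$. Define the entire function
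$$F(t,t')=q(e^{-t-\tau s},e^s),\qquad s=\frac{t-t'}{\tau'-\tau},$$
and note that $t+\tau s=t'+\tau's$. Suppose that $T<(\tau'-\tau)/(2R)$. Then $|e^s|>\rho$ whenever $|t|,|t'|\le R$. By (6) for $\tau$ and $\tau'$, the function $F$ has no zeros on
$$X=\{t\in J,\ |t'|\le R\}\cup\{|t|\le R,\ t'\in J\}.$$

The map $K(u)=4u/(1+u)^2$ takes the unit disc conformally onto $\mathbb C\setminus[1,\infty)$. Let $\psi(u)=R\,K^{-1}(K(u)/2)$. This maps the unit disc onto a slit disc of radius $R$, extends continuously to the boundary, and has $\psi(0)=0$. On the right half of the unit circle, $K(u)\in[1,2]$, so $\psi(u)\in J$.

The loop $(\psi(u),\psi(-u))$, $|u|=1$, therefore lies in $X$. Since $X$ is star-shaped about $(R,R)$, the winding number of $F$ along this loop is zero. By the argument principle, $F(\psi(u),\psi(-u))$ has no zeros in the disc. But its value at $u=0$ is $q(1,1)=0$. ∎

### B. Nonuniform delays

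Nonuniform delays give the exact leading constant. The test networks have one community with fast links and one with slow links. When the fast community is an overwhelming majority, its mode is the consensus mode and must persist. When it is a small minority, its mode must decay. The proof shows that a protocol that converges too quickly cannot do both.

**Theorem 4.** *Let $\delta\ge1$. If a protocol reaches consensus with factor $\rho$ on all regular networks in $\mathcal C$, then*
$$\rho\ge(1-\lambda)^{1/\delta}.$$

*Proof.* Lemmas 2 and 3 provide the factor $q$. Take a graph from Lemma 3 with $\lambda\le a+b\le3/5$. Assign delay $D$ to the edges inside $\mathcal V_2$ and delay $d$ to all other edges. Vectors that are constant on each community form an invariant subspace of $P(z)$ and $\Phi(z)$. On it, $P(z)$ acts as
$$M(z)=z^{-d}\begin{bmatrix}1-a&a\\ b&(1-b)z^{-\delta}\end{bmatrix},$$
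and (4) holds with $M(z)$ and $M(1)$ in place of $P(z)$ and $P$.

*Step 1: poles cannot be hidden.* The polynomials $p,p_0,p_1$ have finitely many common zeros. Let $Z$ consist of their nonzero $z$-coordinates and the $\delta$-th roots of unity, and put $\Omega=\{|z|>\rho\}\setminus Z$. It is claimed that
$$q(\zeta,z)\ne0\quad\text{for every }z\in\Omega\text{ and every eigenvalue }\zeta\text{ of }M(z).\tag{7}$$
Otherwise, multiply (4) on the left by an eigenvector $v^T$ of $M(z)$ for $\zeta$. This gives
$$p_0(\zeta,z)\,v^T+p_1(\zeta,z)\,v^TM(1)=0.$$
The two coefficients are not both zero, so $v^T$ is a left eigenvector of $M(1)$. It is then also a left eigenvector of
$$z^dM(z)-M(1)=\operatorname{diag}\big(0,\ (1-b)(z^{-\delta}-1)\big),$$
and hence a multiple of a coordinate vector. No such vector is a left eigenvector of $M(1)$ when $a,b>0$, which proves (7).

Hurwitz's theorem, applied to $\det q(M(z),z)$, extends (7) to all real $a,b\ge0$ with $\lambda\le a+b\le3/5$.

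*Step 2: a continuous eigenvalue.* Suppose that $\rho^\delta<1-\lambda$. Choose $\mu$ with $\max\{\rho^\delta,2/5\}<\mu<1-\lambda$ such that $q(\mu z^{-d},z)\ne0$ for all $z\in Z$. The last condition excludes only finitely many values. Choose $r\in(\rho,\mu^{1/\delta})$ such that the circle $|z|=r$ avoids $Z$. For $a\in[0,1-\mu]$ and $|z|=r$, put
$$b=1-\mu-a,\qquad S=(1-b)z^{-\delta}-(1-a).$$
The number $S$ does not lie on the imaginary segment with endpoints $\pm2\mathrm i\sqrt{ab}$. If it did, then
$$(1-b)\,|z^{-\delta}-1|=|S+b-a|\le\sqrt{4ab+(b-a)^2}=1-\mu.$$
Since $1-b\ge\mu$, this would give $r^{-\delta}\le1/\mu$, contrary to the choice of $r$.

Consequently $S\ne0$ and $1+4ab/S^2\notin(-\infty,0]$. With the principal square root,
$$\zeta_a(z)=z^{-d}\left[1-a+\frac S2\left(1-\sqrt{1+\frac{4ab}{S^2}}\right)\right]$$
is an eigenvalue of $M(z)$ that is jointly continuous in $a$ and $z$. At the endpoints, $\zeta_0(z)=z^{-d}$ and $\zeta_{1-\mu}(z)=\mu z^{-d}$.

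*Step 3: counting zeros.* By (7), $q(\zeta_a(z),z)$ is a zero-free homotopy on $|z|=r$ between
$$g_0(z)=q(z^{-d},z)\quad\text{and}\quad g_1(z)=q(\mu z^{-d},z).$$
These functions therefore have the same winding number along the circle. Both are holomorphic for $z\ne0$ and asymptotic to $z^\nu$ at infinity. By the argument principle, they have the same number of zeros in $|z|>r$.

The function $g_1$ has none, by (7) with $b=0$ and the choice of $\mu$. But $g_0(1)=q(1,1)=0$ and $r<1$, a contradiction. ∎

The bound is attained, to leading order, by the following protocol. Set
$$\eta=5N,\qquad\beta=50N^2,\qquad\gamma=\frac\delta2+11N\sqrt\lambda.$$
Each agent starts from $v^i(0)=0$ and $w^i(k)=x_i$ for $k\le0$, broadcasts $w^i$, and computes
$$\begin{aligned}
u^i(k)&=\sum_jP_{ij}\,w^j(k-\tau_{ij})-\tfrac12\big[w^i(k-d)+w^i(k-D)\big],\\
v^i(k+1)&=v^i(k)+\big(u^i(k)-\gamma v^i(k)\big)/\beta,\\
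w^i(k+1)&=w^i(k)+v^i(k)+\eta\big(v^i(k+1)-v^i(k)\big).
\end{aligned}\tag{8}$$
This has the form (2) once the agent's past values are included in its state. The two self-delayed terms compensate for the known part of the delay, and the damping $\gamma$ absorbs the unknown part. Below, $\|y\|^2=\sum_i\deg(i)\,y_i^2$.

**Lemma 4.** *Let $T_0=\delta/\lambda+32N/\sqrt\lambda$. On every graph with gap at least $\lambda$, and for arbitrary integer delays $\tau_{ij}(k)\in[d,D]$, possibly asymmetric and time-varying, protocol (8) satisfies*
$$\|w(k)-\alpha\mathbf 1\|\le22\sqrt{T_0/\lambda}\;e^{-k/T_0}\,\|x\|\tag{9}$$
*for some $\alpha$, with $\alpha=1$ when $x=\mathbf 1$. For any other initial history, the agents also converge to a common value with error $O(e^{-k/T_0})$.*

*Proof.* See Appendix II. ∎

This completes the proof of Theorem 1. It also shows that (3) remains valid if $\mathcal C$ is enlarged to include time-varying delays. The next result is the counterpart for (8) of the consensus formula in [1].

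**Theorem 5.** *On a network in $\mathcal C$, protocol (8) converges to the convex combination*
$$\alpha=\frac{\sum_j\omega_jx_j}{\sum_j\omega_j},\qquad\omega_j=\sum_{i\in\mathcal N_j}\big(11N\sqrt\lambda+\tau_{ij}-d\big).$$
*If instead $w(k)=0$ for $k<0$, the limit is $\gamma\sum_j\deg(j)x_j/\sum_j\omega_j$.*

*Proof.* Let $y_j\in\{x_j,0\}$ be the value of $w^j(k)$ for $k<0$, and put $\bar\tau=(d+D)/2$. Since $v(0)=0$ and $v(k)\to0$ (Appendix II), summing the last two lines of (8) gives $\sum_{k\ge0}u^j(k)=\gamma(\alpha-x_j)$. Also,
$$\sum_{k\ge0}\big[w^j(k-\tau)-w^j(k)\big]=\tau(y_j-\alpha).$$
Multiplying the first line of (8) by $\deg(i)$ and summing over $i$ and $k$ therefore yields
$$\gamma\sum_j\deg(j)(\alpha-x_j)=\sum_j\sum_{i\in\mathcal N_j}(\tau_{ij}-\bar\tau)(y_j-\alpha).$$
Both formulas follow from $\gamma-\bar\tau=11N\sqrt\lambda-d$. ∎

The second formula removes the delay bias for priority vectors whose entries sum to one. Each agent divides its initial vector by its degree and runs (8) from a zero history. The limit is a positive multiple of the uniform average. Dividing the output by the sum of its entries thus recovers the exact average at the same rate. This normalization is the idea of ratio consensus [15].

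### C. Nonlinear and periodic protocols

**Corollary 1.** *The lower bounds in (3) also hold for $T=1/\ln(1/\rho)$ in each of the following settings.*

*(a) The update, message, output, and initialization maps in (2) are replaced by differentiable maps that vanish at the origin. On each network in $\mathcal C$ there is a constant $K$ such that $\|w(k)-\alpha(x)\mathbf 1\|\le K\rho^k\|x\|$ for all small $x$, and $\alpha(t\mathbf 1)=t$ for small $t$.*

*(b) The matrices $A,B,C$ are periodic functions of a local clock $k+\theta_i$. Consensus with factor $\rho$ is reached on each network in $\mathcal C$ for every choice of integer offsets $\theta_i$.*

*Proof.* (a) The system is linearized, as in [2]. By the chain rule, the derivative $J_k$ of $x\mapsto w(k)$ at $0$ is the input-output map of a protocol of the form (2). The hypothesis gives $\|J_{k+1}-J_k\|\le2K\rho^k$. It also shows that the distance from $J_kx$ to $\mathbb R\mathbf 1$ tends to zero and that $J_k\mathbf 1\to\mathbf 1$. Hence the linearization reaches consensus with factor $\rho$.

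(b) Let $\Theta$ be the period. Given a regular network in $\mathcal C$, replace each agent by $\Theta$ copies, one for each offset. For every edge $(i,j)$, join all copies of $i$ to all copies of $j$ with delay $\tau_{ij}$. This adds only zero eigenvalues to $P$, so the new network is regular and lies in $\mathcal C$.

At each time, stack the states of the copies of $i$ in the order of their current clock readings modulo $\Theta$. Block $t+1$ of the next stacked state is obtained from block $t$ and the received average by the fixed matrices $A_t,B_t$. The received average does not depend on the order of the copies. The stack, with the output of block $0$, is therefore a time-invariant protocol that reaches consensus with factor $\rho$ on the original network. ∎

## IV. Examples and Discussion

### A. Comparison with the first-order rule

Consider (1) on a $\kappa$-regular graph with $\mu_2\in(0,1)$ and uniform delay $D\ge1$. The characteristic function of the second mode is
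$$z-1+c\kappa(1-\mu_2z^{-D}).$$
It is negative at $z=\mu_2^{1/D}$ and positive at $z=1$. The root between these points is not cancelled, since the numerator of the response is positive for $z>0$. Hence, for every step size, the worst-case time constant of (1) on $\mathcal C$ is at least $D/\ln\frac1{1-\lambda}$.

Suppose, for example, that each link has a delay of 20 or 21 steps. As $\lambda\to0$, rule (1) has worst-case time constant at least $(21-o(1))/\lambda$. Protocol (8) achieves $(1+o(1))/\lambda$, and no protocol of the form (2) does better. If every delay is known to equal 21, the optimum drops to order $1/\sqrt\lambda$. These comparisons are asymptotic, and the constant 32 in (3) has not been optimized.

### B. Role of the assumptions

The clock offsets in Corollary 1(b) are essential. Agents with a common clock phase can hold each message for $N$ steps and update at the end of the block, which emulates a delay-free round. Lemma 4 with $d=D=0$ then gives time constant $32N/\sqrt\lambda$. For fixed $d<D$, a common clock phase is thus worth a factor of order $1/\sqrt\lambda$. This parallels the known advantage of periodic over time-invariant compensation [16].

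The lower bounds are worst-case statements over families of graphs. They do not cover protocols tuned to one known graph, or protocols that use identifiers, address individual neighbors, or measure the delays. When the coefficients depend on the actual degree, Theorem 3 applies under its hypotheses, but it does not give the sharp constant.

## V. Conclusion

For anonymous linear time-invariant agents that observe the average of their neighbors' broadcasts, the optimal worst-case consensus time constant has two parts. Latency costs order $1/\sqrt\lambda$ per step, while uncertainty in the latency costs asymptotically $1/\lambda$ per step. No finite amount of memory reduces the second cost, and a protocol with scalar messages attains it. Open questions include the sharp constant on graphs of bounded degree and the exact value of $T^*$ when the two costs are comparable.

## Appendix I: Constructing the Networks of Lemma 3

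Friedman [17] proved that, for fixed even $k\ge4$ and $\epsilon>0$, a random $k$-regular graph has all nontrivial adjacency eigenvalues at most $2\sqrt{k-1}+\epsilon$ in modulus, with probability tending to one as its size grows. For even $k\ge100$, every sufficiently large vertex set therefore carries a simple $k$-regular graph whose nontrivial eigenvalues are at most $k/5$ in modulus. Call such a graph an expander.

Choose $\kappa$ so that $a\kappa$, $b\kappa$, $(1-a)\kappa$, and $(1-b)\kappa$ are even integers of size at least 100. For large $t$, let $|\mathcal V_1|=tb\kappa$ and $|\mathcal V_2|=ta\kappa$. Place expanders of degrees $(1-a)\kappa$ and $(1-b)\kappa$ on $\mathcal V_1$ and $\mathcal V_2$.

If $a+b\le3/5$, join the parts by $t$ disjoint copies of the complete bipartite graph $K_{b\kappa,a\kappa}$. Otherwise $a=b$, and the parts are joined by the bipartite double cover of an expander of degree $a\kappa$. The resulting graph is $\kappa$-regular and has the required neighbor fractions.

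On vectors that are constant on each part, $P$ has eigenvalues $1$ and $1-a-b$. On the orthogonal complement, its norm is at most $1/5+\sqrt{ab}\le1/2$ in the first case and $1/5$ in the second. This proves the bound on the gap, and hence connectivity. ∎

## Appendix II: Proving the Convergence of Lemma 4

Put $\varepsilon=2/T_0$, $\rho=\sqrt{1-\varepsilon}$, $\bar\tau=(d+D)/2$, and $h=\delta/2+N\sqrt\lambda$. Then
$$N\varepsilon\le\sqrt\lambda/16,\qquad\rho^{-D}\le1+N\varepsilon\le1.1,\qquad\rho\le e^{-1/T_0}.$$
For a signal $g$, let $\|g\|_\rho^2=\sum_{k\ge0}\rho^{-2k}\|g(k)\|^2$. In the degree-weighted norm, $P$ is a self-adjoint contraction, and the spectrum of $I-P$ lies in $\{0\}\cup[\lambda,2]$.

*Step 1: the delay mismatch.* This step uses the two-term approximation of Li and Gao [18]. Let $g(k)=w(k+1)-w(k)$, which vanishes for $k<0$, and let $\bar w(k)=\frac12[w(k-d)+w(k-D)]$. Then $u=-(I-P)\bar w+f$, where
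$$f^i(k)=\sum_jP_{ij}\big[w^j(k-\tau_{ij}(k))-\bar w^j(k)\big].$$
Each bracket has the form $\frac12\sum_{l=d+1}^{D}\pm g^j(k-l)$. Hence $|f(k)|\le\frac12\sum_{l=d+1}^DP|g(k-l)|$ entrywise, and on every finite horizon
$$\|f\|_\rho\le\frac\delta2\rho^{-D}\|g\|_\rho\le\Big(h-\frac{31}{32}N\sqrt\lambda\Big)\|g\|_\rho.\tag{10}$$

*Step 2: the nominal loop.* Write $s=z-1$ and $\phi=\frac12(z^{-d}+z^{-D})$. On the eigenspace of $I-P$ with eigenvalue $\ell$, transforming (8) gives
$$\chi\,\hat g=(1+\eta s)(s\hat f-\ell zx),\qquad\chi=s(\beta s+\gamma)+\ell\phi\,(1+\eta s).\tag{11}$$
It is claimed that
$$|\chi|>h\,|s|\,|1+\eta s|\qquad\text{for }|z|\ge\rho,\ z\ne1.\tag{12}$$

Define
$$\theta=\gamma+\eta\ell,\qquad\Gamma=h+1.1\,\ell\bar\tau,\qquad Q=\beta s^2+\theta s+\ell.$$
Since $\chi=Q-\ell(1-\phi)(1+\eta s)$ and $|1-\phi|\le1.1\,\bar\tau|s|$, it suffices to show that
$$E:=|Q|^2-\Gamma^2|s|^2|1+\eta s|^2>0.$$
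The parameters satisfy $\Gamma\le N+2.2D\le3.2N$, $\theta\le22N$, and $3\beta\varepsilon<10N\sqrt\lambda$. Moreover $5N-1.1\bar\tau\ge3+\Gamma$, so
$$\theta-\Gamma=10N\sqrt\lambda+\ell(5N-1.1\bar\tau)>3\beta\varepsilon+(3+\Gamma)\ell.\tag{13}$$

Let $t=|s|^2>0$ and $\sigma=\operatorname{Re}s$. Direct expansion gives
$$E=(\beta t-\ell)^2+(\theta^2-\Gamma^2)t-\Gamma^2\eta^2t^2+4\beta\ell\sigma^2+2\sigma\big[\theta(\beta t+\ell)-\Gamma^2\eta t\big].$$
The square bracket lies in $[0,\theta(\beta t+\ell)]$, because $\Gamma\le\theta$ and $\Gamma\eta\le\beta$. The condition $|z|\ge\rho$ means $2\sigma\ge-\varepsilon-t$. Using $\eta^2=\beta/2$, it follows that
$$E\ge\beta^2(1-y_1)t^2+\big(\theta^2-\Gamma^2-2\beta\ell-\theta\ell-\varepsilon\theta\beta\big)t+\ell^2-\varepsilon\theta\ell,$$
where $y_1=(\Gamma^2/2+\theta)/\beta<1$. For $\ell=0$, the right side is positive by (13).

For $\ell\ge\lambda$, the constant term is $\ell^2(1-y_2)$, where $y_2=\varepsilon\theta/\ell\le\varepsilon(\gamma/\lambda+\eta)<1$. The arithmetic-geometric mean inequality gives
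$$\beta^2(1-y_1)t^2+\ell^2(1-y_2)\ge2\beta\ell t\,(1-y_1-y_2).$$
Therefore
$$E\ge t\big[\theta^2-\Gamma^2-3\theta(\beta\varepsilon+\ell)-\ell\Gamma^2\big]\ge t\,\theta\big[\theta-\Gamma-3\beta\varepsilon-(3+\Gamma)\ell\big]>0,$$
again by (13). This proves (12).

Thus the proper rational function $G_\ell=s(1+\eta s)/\chi$ has no poles in $|z|\ge\rho$, and $|G_\ell|\le1/h$ there. The point $z=1$ is harmless, since $\chi(1)=\ell$ and $G_0=(1+\eta s)/(\beta s+\gamma)$.

*Step 3: the initial condition.* On $|z|=\rho$ one has $|1+\eta s|\ge1-\eta\varepsilon\ge11/16$. Since $0<\gamma<10N=\beta/\eta$,
$$\left|\frac{\beta s+\gamma}{1+\eta s}\right|=\left|10N+\frac{\gamma-10N}{1+\eta s}\right|\le25N.$$
Consequently,
$$\left|\frac{\ell(1+\eta s)}\chi\right|=\left|1-G_\ell\Big(\frac{\beta s+\gamma}{1+\eta s}-\ell\,\frac{1-\phi}s\Big)\right|\le1+\frac{28N}h.$$

*Step 4: closing the loop.* Equation (11), Parseval's identity on $|z|=\rho$, and causality give, on every finite horizon,
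$$h\|g\|_\rho\le\|f\|_\rho+(h+28N)\|x\|.$$
Together with (10) and $h\le1.5N$, this yields $\|g\|_\rho\le31\lambda^{-1/2}\|x\|$ on the infinite horizon. By the Cauchy–Schwarz inequality, $w(k)$ converges and
$$\|w(k)-w(\infty)\|\le\rho^k\varepsilon^{-1/2}\|g\|_\rho\le22\sqrt{T_0/\lambda}\;e^{-k/T_0}\|x\|.$$

Since $v(k+1)=(1-1/\eta)v(k)+g(k)/\eta$, both $v$ and $u$ tend to zero. So does $f$. Hence $(I-P)w(\infty)=0$, that is, $w(\infty)=\alpha\mathbf 1$. The input $x=\mathbf 1$ is an equilibrium, so $\alpha=1$ in that case.

Finally, a different initial history adds a finitely supported term to $f$. This changes only the constant in the estimate. ∎
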